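\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{criterion}{Criterion}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\hinf}[1]{\lVert #1\rVert_{\mathcal{H}_\infty}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{argmax}

\title{\textbf{A Short Proof of Finite-Time Identification\\ in Supervisory Switching Control}}
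\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bandit supervisor of Sun and Jadbabaie for partially-observed linear systems.
Their main theorem says that it finds the matching controller among $N$ candidates in $O(N\log^2N)$ steps with finite $L_2$-gain, although some candidates may destabilize the plant.
Their proof treats unstable loops through explosive modes and stable loops through self-normalized least squares.
We give a short proof that needs neither.
The least-squares test asks for the sign of a quadratic polynomial in Gaussian variables.
For a wrong controller, stabilizing or not, this polynomial has nonnegative mean and so is positive with probability at least $1/10$.
For the matching controller, one Chernoff bound suffices.
The proof covers the original algorithm with both exploration schedules, and removes the assumption of an instability margin.
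We also show that the constant in the original episode length must depend on the Markov horizon, and that a small change to the test removes this dependence.
\end{abstract}

\section{Introduction}
This paper gives a short proof of a finite-time guarantee for supervisory switching control.
An unknown plant belongs to a list of $N$ models, each with its own controller, and a supervisor must find the right controller from a single output trajectory.
Classical estimator-based supervisors stabilize such a plant asymptotically~\cite{morse,hespanha}.
Finite-time guarantees are harder, because a wrong controller can make the state very large before the next one is tried.

When the state is observed, a bandit algorithm can be combined with a stability certificate~\cite{li}.
For partial observations, Sun and Jadbabaie first obtained a bound of order $N^2$~\cite{sj24}, and then $O(N\log^2N)$ with an upper confidence bound (UCB) supervisor~\cite[Theorem~3]{sj}.
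The latter theorem is our subject.
Its proof distinguishes three kinds of controller.
Destabilizing ones are detected through an explosive eigenvector, and wrong but stabilizing ones through a symmetry argument.
The matching one is handled by a self-normalized martingale inequality~\cite{abbasi}, upper and lower bounds on the input energy, and an implicit inequality for the episode length.
The two exploration schedules are then analyzed separately.

The closest later work is~\cite{sjgraph}, where the same authors design a different supervisor that evaluates several models at once.
It also dispenses with an instability margin.
To do so it uses state observers, a second-moment test for large residuals, a cross-moment test for bounded residuals, and exponential weights.
Its episode length scales as $h\log^2N$, where $h$ is the Markov horizon.
Both analyses thus rely on a separate mechanism for the case where the signals grow.

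\paragraph{Contributions.}
We show that no such mechanism is needed: the least-squares test of~\cite{sj} already rejects every wrong controller with constant probability.
The reason is that a Gaussian quadratic polynomial exceeds its mean with constant probability, however large its coefficients are.
We therefore compute one expectation, and never estimate the size of a signal in a mismatched loop in order to reject it.
A Chernoff bound for the same polynomial handles the matching controller, and one comparison of UCB indices handles both schedules.

The complete proof is in Appendices~\ref{app:prelim}--\ref{app:main}.
It uses no result from~\cite{sj24,sj,sjgraph}.
Beyond elementary linear algebra and analysis, it uses Hoeffding's lemma and Gr\"unbaum's inequality.
Two constants in~\cite{sj} need correction, as Remarks~\ref{rem:squares} and~\ref{rem:h} explain.
Appendix~\ref{app:h}, on which the proof does not depend, justifies the second correction.

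\section{Problem Settings}
We use the closed-loop model in which the analysis of~\cite{sj} is carried out.
There are $N\ge2$ models and $N$ controllers.
Controller $j$ applied to model $i$ gives a known system $(C_{[i,j]},A_{[i,j]},B_{[i,j]})$, and the true index $i_\star$ is unknown.
While controller $j$ is active,
\begin{equation}\label{eq:model}
x_{t+1}=A_{[i_\star,j]}x_t+B_{[i_\star,j]}u_t+w_t,\qquad y_t=C_{[i_\star,j]}x_t+\eta_t\in\RR^{d_y}.
\end{equation}
The exploratory input $u_t$, which the supervisor knows, and the noises $w_t,\eta_t$ are independent centered Gaussian vectors, also independent across time.
Their covariances are $\sigma_u^2I$, $\sigma_w^2I$ and $\sigma_\eta^2I$, with $\sigma_u,\sigma_w,\sigma_\eta>0$.
The system starts from the zero state at time $1$ and is never reset.

\begin{assumption}\label{as:obs}
Each matched matrix $A_{[j,j]}$ has spectral radius less than one, and the matrix
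$\mathcal{O}_j=[C_{[j,j]}A_{[j,j]}^{\nu-1};\dots;C_{[j,j]}]$
satisfies $\norm{\mathcal{O}_jx}\ge\varepsilon_c\norm{x}$ for all $x$, where $\varepsilon_c>0$.
\end{assumption}

\begin{assumption}\label{as:sep}
For a fixed horizon $h$, let $G_{[i,j]}=[C_{[i,j]}A_{[i,j]}^{h-1}B_{[i,j]},\dots,C_{[i,j]}B_{[i,j]}]$.
Then $\opnorm{G_{[k,j]}-G_{[j,j]}}\ge\gamma>0$ whenever $k\ne j$.
\end{assumption}

Both conditions are assumed in~\cite{sj}.
That paper also requires every unstable loop to have spectral radius at least $1+\varepsilon_a$, which we do not.

\paragraph{Notations.}
For stable $A$, let $\hinf{C,A,B}=\sup_{|z|=1}\opnorm{C(zI-A)^{-1}B}$.
Let $\zeta$ be the largest of the numbers $\hinf{C_{[j,j]},A_{[j,j]},B_{[j,j]}}$ and $\hinf{C_{[j,j]},A_{[j,j]},I}$ over all $j$, and put
\[
\kappa=\frac{\zeta}{\varepsilon_c},\qquad
\sigma^2=\zeta^2\sigma_u^2+\zeta^2\sigma_w^2+\sigma_\eta^2,\qquad
\sigma_r=2\kappa\sigma,\qquad
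\beta=\frac{\sigma_r^2}{\sigma_u^2\gamma^2}.
\]
For a random vector $V$, write $\sd(V)=\opnorm{\Cov V}^{1/2}$.
If $V=Fg$ with $g$ standard Gaussian, then $\sd(V)=\opnorm{F}$, so $\sd$ obeys the triangle inequality on such vectors.
The symbol $\asymp$ hides universal constants.

\section{Algorithm Design and Evaluation Criteria}
We recall the supervisor of~\cite{sj}.
It runs $L$ episodes of $\tau$ steps, and gives each the score $S=\lfloor(S^{(1)}+S^{(2)})/2\rfloor$.
So $S=1$ if both binary criteria below return $1$, and $S=0$ otherwise.
Let $Q_i(\ell)$ count the uses of controller $i$ in the first $\ell$ episodes, and let $\bar s_i(q)$ be the mean of its first $q$ scores.
Ties are broken by any fixed rule.

\begin{algorithm}[ht]
\caption{The UCB supervisor of~\cite{sj}}\label{alg}
\begin{algorithmic}[1]
\For{$\ell=1,\dots,L$}
\State If $\ell\le N$, set $i_\ell=\ell$.
\State Otherwise, set $i_\ell=\argmax_i\big\{\bar s_i(Q_i(\ell-1))+\sqrt{a_\ell/Q_i(\ell-1)}\big\}$.
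\State Run controller $i_\ell$ for $\tau$ steps and record the score $S_\ell$.
\EndFor
\State Use controller $\hat i=\argmax_iQ_i(L)$ from then on.
\end{algorithmic}
\end{algorithm}

For the rest of this section we fix an episode, number its steps $1,\dots,\tau$, and condition on all earlier episodes.
The active controller $j$ and the initial state $x_1$ are then fixed but arbitrary.
The normalized variables $u_t,w_t,\eta_t$ of the episode form a standard Gaussian vector $g$.
Let $W=\{\nu+h+1,\dots,\tau\}$ and $n=|W|\ge1$.
The criteria use the prediction and the residual
\[
\hat y_t=C_{[j,j]}A_{[j,j]}^{t-1}\mathcal{O}_j^\dagger[y_\nu;\dots;y_1],\qquad
\widetilde y_t=y_t-\hat y_t-G_{[j,j]}z_t\quad(t\in W),
\]
where $z_t=[u_{t-h};\dots;u_{t-1}]$.

\subsection{Criterion 1: Instability Detection}
The first criterion was designed to catch unstable loops.
We only need it to be harmless to the matching controller.
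Its confidence parameter is set to $1/30$, as in the proof in~\cite{sj}.

\begin{criterion}\label{cr:one}
Fix $\Theta\ge\sigma_r^2$.
Return $S^{(1)}=0$ if $\norm{y_\tau-\hat y_\tau}>\sqrt{2d_y\Theta\log(60d_y)}$, and $S^{(1)}=1$ otherwise.
\end{criterion}

As observed in~\cite{sj}, the prediction cancels $x_1$ when the model is right.
The next statement, proved in Appendix~\ref{app:one}, bounds what remains over the whole episode.

\begin{proposition}\label{pr:one}
If $j=i_\star$, the stacked vectors $(y_t-\hat y_t)_{t\in W}$ and $(\widetilde y_t)_{t\in W}$ are linear functions of $g$ with $\sd$ at most $\sigma_r$.
Moreover, $S^{(1)}=1$ with probability at least $29/30$.
\end{proposition}

\begin{remark}\label{rem:squares}
The appendices of~\cite{sj} evaluate both $\Theta$ and $\sigma_r^2$ as $(1+\kappa)(\zeta\sigma_u^2+\zeta\sigma_w^2+\sigma_\eta^2)$.
The gains in this formula should be squared.
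For instance, with $(C,A,B)=(c,0,1)$, $c>0$, and unit noises, it gives $4c+2$, whereas $\Var(y_\tau-\hat y_\tau)=2c^2+1$.
Once $\kappa$ and $\zeta$ are squared, it agrees with our $\sigma_r^2$ within a factor of four.
\end{remark}

\subsection{Criterion 2: System Identification}
The second criterion looks for correlation between residuals and inputs, as in classical model validation~\cite{ljung}.
Put $\Delta_k=G_{[k,j]}-G_{[j,j]}$.
For $k\ne j$, choose unit vectors $p_k,v_k$ with $p_k^\top\Delta_kv_k=\opnorm{\Delta_k}$, and define vectors in $\RR^n$ by
\[
\xi_k=(v_k^\top z_t)_{t\in W},\qquad r_k=(p_k^\top\widetilde y_t)_{t\in W}.
\]

\begin{criterion}\label{cr:two}
Compute the least-squares slopes $\widehat\Delta_k=\inner{\xi_k}{r_k}/\norm{\xi_k}^2$.
Return $S^{(2)}=0$ if $|\widehat\Delta_k|>\gamma$ for some $k\ne j$, and $S^{(2)}=1$ otherwise.
\end{criterion}

We clear the denominator, which is almost surely positive.
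The criterion rejects exactly when one of the quantities
\[
Z_k^\pm=\inner{\xi_k}{\pm r_k-\gamma\xi_k}
\]
is positive.
Each is a polynomial of degree at most two in $g$.
To find its mean, unroll~\eqref{eq:model} for $h$ steps:
\[
\widetilde y_t-\Delta_{i_\star}z_t
=C_{[i_\star,j]}A_{[i_\star,j]}^hx_{t-h}-\hat y_t+\sum_{s=1}^hC_{[i_\star,j]}A_{[i_\star,j]}^{s-1}w_{t-s}+\eta_t .
\]
Since $t-h>\nu$, the right side does not involve $u_{t-h},\dots,u_{t-1}$.
Hence $\EE[\widetilde y_tz_t^\top]=\sigma_u^2\Delta_{i_\star}$, a cross-moment identity also used in~\cite{sjgraph}.
Summing over $t$ gives
\begin{equation}\label{eq:mean}
\EE Z_k^\pm=n\sigma_u^2\big(\pm p_k^\top\Delta_{i_\star}v_k-\gamma\big).
\end{equation}
This holds for every $x_1$, whether or not the loop is stable.
If $j\ne i_\star$, then $Z_{i_\star}^+$ has nonnegative mean.
If $j=i_\star$, then every $Z_k^\pm$ has mean $-n\gamma\sigma_u^2$.
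Appendix~\ref{app:two} turns these two facts into the following bounds.

\begin{proposition}\label{pr:two}
Criterion~\ref{cr:two} has the following properties.
\begin{itemize}
\item If $j\ne i_\star$, then $S^{(2)}=0$ with probability at least $1/10$.
\item If $j=i_\star$, then $S^{(2)}=1$ with probability at least $29/30$, provided that
\[
\tau\ge T_\star:=\nu+h+16(h+\beta)\log(60N).
\]
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:dep}
The residuals are correlated in time, and $\widetilde y_t$ contains inputs from earlier windows $z_s$.
The martingale and symmetry arguments in~\cite[Appendix~C]{sj} do not account for these dependences.
They play no role in~\eqref{eq:mean}, which only pairs variables with the same time index.
\end{remark}

\section{Main Result}
The two propositions separate the matching controller from all the others, whatever happened in earlier episodes.
This is all that the selection rule needs.

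\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:obs} and~\ref{as:sep} hold, and let $\delta\in(0,1)$.
Suppose $\tau\ge T_\star$ and $L\ge c_0N\log(N/\delta)$, where $c_0$ is a universal constant.
Take either $a_\ell=\frac{L}{72N}$ or $a_\ell=\frac12\log\frac{\pi^2N\ell^2}{6\delta}$.
There are deterministic constants $C_0,C_1$ such that, with probability at least $1-\delta$:
\begin{itemize}
\item Algorithm~\ref{alg} commits to $\hat i=i_\star$.
\item For every $T>\tau L$,
\[
\sum_{t=1}^T\norm{x_t}^2\le C_0\sum_{t=1}^{\tau L}\big(\norm{u_t}^2+\norm{w_t}^2\big)+C_1\sum_{t=\tau L+1}^T\big(\norm{u_t}^2+\norm{w_t}^2\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch]
Given the past, the expected score is at least $14/15$ for the matching controller and at most $9/10$ for any other.
Suppose a wrong controller is used most often, and consider its last selection.
Its average score is then close to $9/10$ or lower, and its bonus is essentially no larger than that of the matching controller.
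So it cannot have had the largest index.
The gain bound follows from Young's convolution inequality.
Appendix~\ref{app:main} gives the full proof.
\end{proof}

Identification thus takes $\tau L=O(N\log N\log(N/\delta))$ steps.
As in~\cite[Appendix~D]{sj}, $C_0=\exp(O(\tau L))$, and $C_1$ depends only on the matched loop.
The original theorem requires $\tau\ge\max(T_1,T_2)$, where $T_1$ is an instability detection time depending on $\varepsilon_a$ and $d_y$.
That time has disappeared, and one may even switch Criterion~\ref{cr:one} off by taking $\Theta=\infty$.
Our value $c_0=3\cdot10^5$ is not optimized.
It is larger than the constants in the original proof, which rest on the arguments discussed in Remark~\ref{rem:dep}.

\begin{remark}\label{rem:h}
The explicit $T_2$ of~\cite[Appendix~C]{sj} is $\asymp\nu+h+(1+\beta)\log N$, shortened in its main text to $\nu+h+\beta\log N$.
Our $T_\star$ has $h+\beta$ in place of $1+\beta$.
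The orders agree for a fixed horizon $h$, and they agree uniformly in $h$ when $\beta\ge h$.
Some such correction is unavoidable: with constants independent of $h$, the original theorem is false (Proposition~\ref{pr:counter}).
If one prefers to keep the length $\nu+h+\beta\log N$ with universal constants, a small change to Criterion~\ref{cr:two} achieves it (Proposition~\ref{pr:variant}).
\end{remark}

\section{Conclusion}
The guarantee for the UCB supervisor follows from the mean of one Gaussian quadratic polynomial, and does not require any detection of instability.
Our rejection bound uses both linearity and Gaussian noise.
It would be interesting to know for which other noise laws a correlation test alone is enough.

\begin{thebibliography}{99}
\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems}, 2011.
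\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.
\bibitem{bubeck} S.~Bubeck, R.~Munos, and G.~Stoltz. Pure exploration for multi-armed bandit problems. arXiv:0802.2655, 2008.
\bibitem{grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10:1257--1261, 1960.
\bibitem{he} S.~He, Z.-Q.~Luo, J.~Nie, and S.~Zhang. Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. arXiv:math/0701070, 2007.
\bibitem{hespanha} J.~P.~Hespanha. Tutorial on supervisory control. Workshop lecture notes, \emph{40th Conference on Decision and Control}, 2001.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{laurent} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.
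\bibitem{li} Y.~Li, J.~A.~Preiss, N.~Li, Y.~Lin, A.~Wierman, and J.~S.~Shamma. Online switching control with stability and regret guarantees. \emph{Learning for Dynamics and Control}, 2023.
\bibitem{ljung} L.~Ljung. \emph{System Identification: Theory for the User}. Prentice Hall, second edition, 1999.
\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30:307--358, 2007.
\bibitem{morse} A.~S.~Morse. Supervisory control of families of linear set-point controllers, Part I: Exact matching. \emph{IEEE Trans. Automat. Control}, 41:1413--1431, 1996.
\bibitem{sj24} H.~Sun and A.~Jadbabaie. A least-square method for non-asymptotic identification in linear switching control. \emph{Conference on Decision and Control}, 2024. arXiv:2404.08120.
\bibitem{sj} H.~Sun and A.~Jadbabaie. Online learning for supervisory switching control. arXiv:2603.14762, 2026.
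\bibitem{sjgraph} H.~Sun and A.~Jadbabaie. Finite-time analysis of supervisory switching control via graph-structured model evaluation. arXiv:2611.36397, 2026.
\bibitem{veraar} M.~Veraar. A note on optimal probability lower bounds for centered random variables. arXiv:0803.0727, 2008.
\end{thebibliography}

\appendix

\section{Mathematical Preliminaries}\label{app:prelim}
We use two classical facts.
\begin{itemize}
\item \emph{Hoeffding's lemma}~\cite{hoeffding}: if $S\in[0,1]$, then $\EE e^{\theta(S-\EE S)}\le e^{\theta^2/8}$ for all real $\theta$.
\item \emph{Gr\"unbaum's inequality}~\cite{grunbaum}, in the form of~\cite[Section~5]{lv}: if a random vector $E$ has a log-concave density and $\lambda\ne0$, then $\Pr(\inner{\lambda}{E-\EE E}>0)\ge1/e$.
\end{itemize}
Bounds like part (a) of the next lemma are known for homogeneous forms by moment methods; see~\cite{he}, with constant $3/100$, and~\cite{veraar}.
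Part (b) is the usual chi-square computation, as in~\cite{laurent}.

\begin{lemma}\label{lem:quad}
Let $g$ be a standard Gaussian vector and $M$ a symmetric matrix.
\begin{itemize}
\item[(a)] If $M\ne0$ and $Z=g^\top Mg+b^\top g+c$, then $\Pr(Z>\EE Z)\ge1/10$.
\item[(b)] If $\theta\ge0$ and $\theta\opnorm{M}\le1/4$, then $\Pr(g^\top Mg>0)\le\exp(\theta\tr M+2\theta^2\norm{M}_F^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
After a rotation, $M$ is diagonal with entries $\lambda_i$.

(a) Let $P=\sum_i\lambda_i(g_i^2-1)$, and let $P'$ be an independent copy.
Then $P+P'=2\sum_i\lambda_i(E_i-1)$, where the $E_i=(g_i^2+g_i'^2)/2$ are independent standard exponential variables.
Their joint density is log-concave, so
\[
\Pr(P\le0)^2\le\Pr(P+P'\le0)\le1-1/e<(4/5)^2 .
\]
Thus $\Pr(P>0)\ge1/5$.
The map $g\mapsto-g$ preserves $P$ and negates $b^\top g$, so $\Pr(P>0,\ b^\top g\ge0)\ge1/10$.
On this event, $Z-\EE Z=P+b^\top g>0$.

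(b) The probability is at most $\EE e^{\theta g^\top Mg}=\prod_i(1-2\theta\lambda_i)^{-1/2}$.
Now use $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$.
\end{proof}

\section{Proof of Proposition~\ref{pr:one}}\label{app:one}
Write $(C,A,B)$ and $\mathcal{O}$ for the matched system and its observability matrix.
By Parseval's identity, the systems $(C,A,I)$ and $(C,A,B)$, started at rest, have $\ell_2$-gain at most $\zeta$.
Applied to impulses, this gives
\begin{equation}\label{eq:impulse}
\sum_{t\ge0}\norm{CA^tx}^2\le\zeta^2\norm{x}^2,\qquad
\sum_{t\ge0}\norm{CA^tBu}^2\le\zeta^2\norm{u}^2 .
\end{equation}
The first inequality and Assumption~\ref{as:obs} show that $\kappa\ge1$.
The second gives $\varepsilon_c\norm{A^hBu}\le\norm{\mathcal{O}A^hBu}\le\zeta\norm{u}$, so $\opnorm{A^hB}\le\kappa$.

The output is $y_t=CA^{t-1}x_1+f_t$, where
\[
f_t=\sum_{s=1}^{t-1}CA^{s-1}(Bu_{t-s}+w_{t-s})+\eta_t .
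\]
The three noise sources are independent, so the stacked vector $f$ has $\sd(f)\le\sigma$.
Since $\mathcal{O}^\dagger\mathcal{O}=I$, the initial state cancels:
\[
y_t-\hat y_t=f_t-d_t,\qquad d_t=CA^{t-1}\mathcal{O}^\dagger[f_\nu;\dots;f_1].
\]
By~\eqref{eq:impulse} and $\opnorm{\mathcal{O}^\dagger}\le1/\varepsilon_c$, we have $\sd(d)\le\kappa\sigma$.
Next, $\widetilde y_t=(f_t-G_{[j,j]}z_t)-d_t$, and
\[
f_t-G_{[j,j]}z_t=\sum_{s=1}^{t-h-1}CA^{s-1}(A^hBu_{t-h-s})+\sum_{s=1}^{t-1}CA^{s-1}w_{t-s}+\eta_t .
\]
Both sums are outputs of $(C,A,I)$, so this sequence has $\sd^2$ at most $\zeta^2\kappa^2\sigma_u^2+\zeta^2\sigma_w^2+\sigma_\eta^2\le\kappa^2\sigma^2$.
The triangle inequality now gives $\sd\le2\kappa\sigma=\sigma_r$ for both residual sequences.

Finally, each coordinate of $y_\tau-\hat y_\tau$ is a centered Gaussian of variance at most $\Theta$.
Its absolute value exceeds $\sqrt{2\Theta\log(60d_y)}$ with probability at most $1/(30d_y)$.
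A union bound over the coordinates completes the proof.\qed

\section{Proof of Proposition~\ref{pr:two}}\label{app:two}
\paragraph{Case 1: $j\ne i_\star$.}
By~\eqref{eq:mean} and Assumption~\ref{as:sep}, $\EE Z_{i_\star}^+\ge0$.
The noise $\eta_\tau$ enters $Z_{i_\star}^+$ only through the term $(v_{i_\star}^\top z_\tau)(p_{i_\star}^\top\eta_\tau)$, so the quadratic part of $Z_{i_\star}^+$ is nonzero.
Lemma~\ref{lem:quad}(a) gives $\Pr(Z_{i_\star}^+>0)\ge1/10$.

\paragraph{Case 2: $j=i_\star$.}
Fix $k$ and a sign, and write $\xi_k=Xg$ and $\pm r_k=Yg$.
Proposition~\ref{pr:one} gives $\opnorm{Y}\le\sigma_r$.
Each input lies in at most $h$ windows, so $\norm{\xi_k}^2\le\sum_{t\in W}\norm{z_t}^2\le h\sigma_u^2\norm{g}^2$.
Hence
\begin{equation}\label{eq:X}
\opnorm{X}\le\sigma_u\sqrt h,\qquad\norm{X}_F^2=\EE\norm{\xi_k}^2=n\sigma_u^2 .
\end{equation}
We have $Z_k^\pm=g^\top Mg$, where $M$ is the symmetric part of $X^\top(Y-\gamma X)$.
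Put $D=\sigma_r+\gamma\sigma_u\sqrt h$, so that $\opnorm{Y-\gamma X}\le D$.
By~\eqref{eq:mean} and~\eqref{eq:X},
\[
\tr M=-n\gamma\sigma_u^2,\qquad
\norm{M}_F^2\le n\sigma_u^2D^2,\qquad
\opnorm{M}\le\sigma_u\sqrt h\,D\le D^2/\gamma .
\]
Lemma~\ref{lem:quad}(b) with $\theta=\gamma/(4D^2)$ yields
\[
\Pr(Z_k^\pm>0)\le\exp\Big(-\frac{n\gamma^2\sigma_u^2}{8D^2}\Big)\le\exp\Big(-\frac{n}{16(h+\beta)}\Big)\le\frac1{60N}.
\]
There are fewer than $2N$ choices of $k$ and sign.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection*{Part 1: Sample complexity}
We use the standard confidence bounds for UCB~\cite{auer}; see~\cite{bubeck} for the rule that recommends the most played arm.
Put $b_q=\frac12\log\frac{\pi^2Nq^2}{6\delta}$, which is increasing in $q$ and exceeds $1/2$.
Write $L=xN\Lambda$ with $\Lambda=\log(N/\delta)\ge\log2$ and $x\ge c_0=3\cdot10^5$.
Then $2b_L\le(6+3\log x)\Lambda\le x\Lambda/5000$.
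Consequently both schedules satisfy
\begin{equation}\label{eq:schedule}
L/N\ge10^4b_L,\qquad b_\ell\le a_\ell\le L/N\quad(1\le\ell\le L),
\end{equation}
and we use nothing else about them.

By Propositions~\ref{pr:one} and~\ref{pr:two}, the mean of $S_\ell$ given the earlier episodes is at least $\mu^+=14/15$ if $i_\ell=i_\star$, and at most $\mu^-=9/10$ otherwise.
We claim that, with probability at least $1-\delta$, all averages formed during the run satisfy
\begin{equation}\label{eq:good}
\bar s_{i_\star}(q)\ge\mu^+-\sqrt{b_q/q},\qquad
\bar s_j(q)\le\mu^-+\sqrt{b_q/q}\quad(j\ne i_\star).
\end{equation}
Fix $j\ne i_\star$ and $q$.
Let $J_\ell$ indicate that episode $\ell$ is one of the first $q$ uses of $j$, which is determined by the earlier episodes.
For $\theta=4\sqrt{b_q/q}$, Hoeffding's lemma applied one episode at a time gives
\[
\EE\exp\Big(\sum_{\ell=1}^LJ_\ell\big[\theta(S_\ell-\mu^-)-\theta^2/8\big]\Big)\le1 .
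\]
If $\bar s_j(q)$ is formed and violates~\eqref{eq:good}, the exponent exceeds $2b_q$.
This has probability at most $e^{-2b_q}$.
The same argument with $\mu^+-S_\ell$ applies to $i_\star$.
Since $N\sum_{q\ge1}e^{-2b_q}=\delta$, the claim follows.

Assume~\eqref{eq:good}, and suppose that some $j\ne i_\star$ is used most often, say $q+1\ge L/N$ times.
Let $\ell>N$ be its last episode, and put $a=a_\ell$, $b=b_\ell$ and $q'=Q_{i_\star}(\ell-1)\le q+1$.
Since $a\ge b\ge\max(b_q,b_{q'})$, the selection rule gives
\[
\mu^++\frac{\sqrt a-\sqrt b}{\sqrt{q+1}}
\le\bar s_{i_\star}(q')+\sqrt{\frac a{q'}}
\le\bar s_j(q)+\sqrt{\frac aq}
\le\mu^-+\frac{\sqrt a+\sqrt b}{\sqrt q}.
\]
As $a\le q+1$, we have
\[
\sqrt{a/q}-\sqrt{a/(q+1)}\le\sqrt{1+1/q}-1\le1/(2q)\le\sqrt{b/q}.
\]
Therefore $1/30=\mu^+-\mu^-\le3\sqrt{b_L/q}$.
This gives $L/N\le q+1\le8100b_L+1<10^4b_L$, contradicting~\eqref{eq:schedule}.
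Hence $\hat i=i_\star$.

\subsection*{Part 2: System stability}
Choose $K\ge1$ and $\varrho\in(0,1)$ with $\opnorm{A_{[i_\star,i_\star]}^m}\le K\varrho^m$ for all $m\ge0$.
Let $R\ge1$ bound every $\opnorm{A_{[i,j]}}$ and $\opnorm{B_{[i,j]}}$.
With $A_t,B_t$ the matrices active at time $t$,
\[
x_t=\sum_{s=1}^{t-1}A_{t-1}\cdots A_{s+1}(B_su_s+w_s).
\]
When $\hat i=i_\star$, every factor after time $\tau L$ is the matched one.
So the matrix product has norm at most $K\varrho^{t-s-1}\omega_s$, where $\omega_s=(R/\varrho)^{\tau L}$ for $s\le\tau L$ and $\omega_s=1$ afterwards.
Young's convolution inequality and Cauchy--Schwarz give
\[
\sum_{t=1}^T\norm{x_t}^2\le\frac{K^2}{(1-\varrho)^2}\sum_{s=1}^T\omega_s^2\big(1+\opnorm{B_s}^2\big)\big(\norm{u_s}^2+\norm{w_s}^2\big).
\]
This is the claimed bound, with
\[
C_0=\frac{K^2(1+R^2)}{(1-\varrho)^2}\Big(\frac R\varrho\Big)^{2\tau L},\qquad
C_1=\frac{K^2\big(1+\opnorm{B_{[i_\star,i_\star]}}^2\big)}{(1-\varrho)^2}.
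\]
The proof of Theorem~\ref{thm:main} is complete.\qed

\section{Dependence on the Horizon}\label{app:h}
This appendix proves the two assertions at the end of Remark~\ref{rem:h}.
The first is that the coefficient of $\log N$ in the episode length must grow with $h$.
We do not claim that linear growth is optimal.

\begin{proposition}\label{pr:counter}
Let $h=m^2$ for an integer $m\ge2$, and let $N\ge4$.
There is an instance with all loops stable, $d_y=N$, $\gamma=1/2$ and $\nu=\varepsilon_c=\zeta=\sigma_u=\sigma_w=\sigma_\eta=1$, with the following property.
If $h+2\le\tau\le\frac16\sqrt h\log N$ and ties go to the smaller index, then Algorithm~\ref{alg} succeeds with probability at most $Le^{-\sqrt N/4}$.
\end{proposition}

Here one may take $\varepsilon_a=1$, so the time $T_1$ of~\cite{sj} is $O(\log N)$.
For $N=\lceil e^h\rceil$ we get $\max(T_1,T_2)=O(h)$.
Yet with $L=O(N\log N)$ and any admissible $\tau\le h^{3/2}/6$, the success probability tends to zero as $h\to\infty$.

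\begin{proof}
Work in $\RR^N$ with all output matrices equal to $I$.
Take the plants $(A_1,B_1)=(0,I/2)$, $(A_N,B_N)=(0,I)$ and $(A_k,B_k)=(\lambda e_ke_k^\top,I)$ for $1<k<N$, where $1/2\le\lambda<1$.
Controller $j$ is the static gain $-A_j$.
Then $A_{[i,j]}=A_i-B_iA_j$ is stable, and it vanishes for $i=j$.
The last two Markov blocks separate any two models by at least $1/2$.
Models $1$ and $N$ are exactly that far apart under controller $N$.

Let $i_\star=j=N$, so that $\widetilde y_t=w_{t-1}+\eta_t$.
For $1<k<N$, test $k$ uses only coordinate $k$, so these tests are independent.
The regressor $\xi=\xi_k$ has entries $\xi(t)=\sum_{s=2}^hc_se_k^\top u_{t-s}$, with $c_s\propto\lambda^s$ and $\sum_sc_s^2=1$.
Take $\lambda$ so close to $1$ that every $c_s^2\le2/h$.
The weights decrease, so $\EE[\xi(t)\xi(t-i)]\ge\sum_{s\ge2+i}c_s^2\ge1-2i/h$.
Thus $\Var(\xi(t)-\xi(t-i))\le4/m$ for $i\le m$.

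Add independent standard Gaussian noise to the entries of $\xi$.
From each entry after the first $m$, subtract the average of the preceding $m$ entries.
This linear map has determinant one, and the new entries have variance at most $1+5/m$.
Hadamard's inequality gives $\det(I+\Cov\xi)\le2^m(1+5/m)^n\le e^{6\tau/m}\le N$.

Given $\xi$, the slope $\widehat\Delta_k$ has law $\mathcal N(0,2/\norm{\xi}^2)$.
A standard normal variable exceeds $x\ge0$ in absolute value with probability at least $\frac12e^{-x^2}$, as follows from $(x+s)^2/2\le x^2+s^2$ in the tail integral.
Hence
\[
\Pr(|\widehat\Delta_k|>1/2)\ge\tfrac12\EE e^{-\norm{\xi}^2/2}=\tfrac12\det(I+\Cov\xi)^{-1/2}\ge\frac1{2\sqrt N}.
\]
The matching controller therefore scores $1$ in a given episode with probability at most $e^{-(N-2)/(2\sqrt N)}\le e^{-\sqrt N/4}$.
If all its scores are $0$, it is selected only when its count is strictly the smallest, and so $\hat i\ne N$.
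\end{proof}

The difficulty above is that one of many denominators $\norm{\xi_k}^2$ can be small.
A different normalization avoids it.
Subtract the model's whole input response, and put
\[
\check y_t=y_t-\hat y_t-\sum_{s=1}^{t-1}C_{[j,j]}A_{[j,j]}^{s-1}B_{[j,j]}u_{t-s},\qquad
\check r_k=(p_k^\top\check y_t)_{t\in W}.
\]

\begin{proposition}\label{pr:variant}
Change Criterion~\ref{cr:two} so that it rejects when $\inner{\xi_k}{\check r_k}>\gamma\sigma_u\sqrt{n/2}\,\norm{\xi_k}$ for some $k\ne j$.
Then Theorem~\ref{thm:main} holds for all $\tau\ge\nu+481h+4\beta\log(60N)$.
\end{proposition}

\begin{proof}
Let $j=i_\star$.
Then $\check y_t$ is $f_t-d_t$ with the input terms of $f_t$ removed.
So $\check r_k$ is a centered Gaussian vector with $\sd(\check r_k)\le\sigma_r$.
It involves no input after time $\nu-1$, and is therefore independent of $\xi_k$.
Conditioning on $\xi_k$, test $k$ rejects with probability at most $e^{-n/(4\beta)}\le1/(60N)$.
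The mean score is at least $\mu^+=1-\frac1{30}-\frac1{60}=\frac{19}{20}$.

Let $j\ne i_\star$ and $k=i_\star$.
The difference $\check y_t-\widetilde y_t$ involves only inputs before time $t-h$.
So Case~1 of Appendix~\ref{app:two} still gives $\inner{\xi_k}{\check r_k}>\gamma\norm{\xi_k}^2$ with probability at least $1/10$.
By~\eqref{eq:X}, $\Var(\norm{\xi_k}^2)=2\norm{X^\top X}_F^2\le2hn\sigma_u^4$.
Chebyshev's inequality gives $\Pr(\norm{\xi_k}^2<n\sigma_u^2/2)\le8h/n\le1/60$.
The mean score is at most $\mu^-=1-\frac1{10}+\frac1{60}=\frac{11}{12}$.
Again $\mu^+-\mu^-=1/30$, so Appendix~\ref{app:main} applies with these two values.
\end{proof}

\end{document}
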